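\documentclass[prl,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal R}
\newcommand{\GNS}{G_{\mathrm{NS}}}

\begin{document}

\title{Large deviations and phase transitions of the Andreev conductance of a chaotic cavity with broken time-reversal symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large-$N$ distribution of the Andreev conductance $\GNS$ of a chaotic cavity in the circular unitary ensemble, joined to a metal and to a superconductor by two ideal leads of $N$ modes each. Its rate function is analytic in $g=\GNS/N$ except at exactly three points. It is given by elementary parametric formulas in three of the four regimes, and by period conditions on a genus-one curve in the remaining one. The two tails are $g^{3N^2/8}$ and $(2-g)^{N^2/2}$. Two transitions are of third order, and the last has a logarithmic singularity. This answers a question of Damle, Majumdar, Tripathi and Vivo. The proof also covers their time-reversal symmetric problem, where it corrects the intermediate phase and moves the last critical point from $1.6494$ to $1.7198$.
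\end{abstract}

\maketitle

\textit{Introduction} - Coherent transport through a chaotic cavity is modelled by a random scattering matrix $S$ from one of Dyson's circular ensembles \cite{review}. When an observable is a sum over the transmission eigenvalues $T_i$, a Coulomb gas describes its whole distribution in the limit of many modes. This has been carried out for the normal conductance and the shot noise \cite{VMB}, and the method has since been simplified and refined \cite{CFV}.

If one lead is superconducting and time-reversal (TR) symmetry holds, the conductance is again such a sum: $\GNS=2\sum_iT_i^2/(2-T_i)^2$ in units of $2e^2/h$ \cite{been}. Damle, Majumdar, Tripathi and Vivo \cite{DMTV} studied its large deviations by a saddle-point calculation. They found four regimes and left the case of broken TR symmetry open.

What changes in a magnetic field? The conductance now depends on the eigenvectors of the transmission problem, so the gas of the $T_i$ no longer determines it. Its limiting variance, $128/243$, is known \cite{BB}. The law of the Andreev reflection eigenvalues is known in a different model, in which the electron-hole reflection matrix is itself uniformly distributed \cite{BDWA}. We know of no earlier determination of the rate function.

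We consider two ideal leads with $N$ spin-degenerate modes each, at zero temperature and bias. Let $t,t'$ be the transmission blocks of $S\in U(2N)$, and let $Z$ be its reflection block on the superconducting side. Then \cite{been}
\begin{equation}
r_{he}=-i\,\overline{t'}\,(1+Z\bar Z)^{-1}t,\qquad \GNS=2\,\mathrm{tr}\,r_{he}r_{he}^\dagger=2\sum_{i=1}^N\xi_i^2,
\end{equation}
where $\xi_i\in[0,1]$ are the singular values of $r_{he}$. We take $S$ from the circular unitary ensemble (CUE, broken TR) or the circular orthogonal ensemble (COE). We set $\theta=1/2$ for the CUE and $\theta=0$ for the COE. We prove the following four statements.

(A) In both ensembles the probability density of $\GNS$ satisfies
\begin{equation}
\lim_{N\to\infty}N^{-2}\ln\mathcal P(Ng,N)=-\R(g),\qquad 0<g<2. \label{ld}
\end{equation}
The function $\R$ is strictly convex and continuously differentiable. It is real analytic except at exactly three points $g_1<g_2<g_3$. In the four resulting regimes I--IV, the equilibrium density of the $\xi_i$ is supported on sets of the form $[0,a]$, $[0,1]$, $[0,a]\cup[b,1]$ and $[b,1]$, respectively.

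(B) For the CUE, $g_1=10/27$ and $g_2=(60\sqrt5-86)/33\simeq1.4595$. Regime I is parametrized by $3<p\le4$:
\begin{equation}
g=\frac{2(p-3)^2(2p-3)}{9(p-1)},\qquad
\R_{I}=\frac34\ln\frac{16(p-1)^3}{27p^2(p-3)}+\frac{3}{4(p-1)^2}. \label{RI}
\end{equation}
Regime II is exactly Gaussian:
\begin{equation}
\R_{II}=\frac{243}{256}\Big(g-\frac23\Big)^2. \label{RII}
\end{equation}
Regime IV is parametrized by $1<r\le r_3$:
\begin{equation}
g=2-\frac{4(r-1)(1+3r^2-2r^3)}{(r+1)(2r-1)^2},\qquad
\R_{IV}=\frac{(2r-1)^2(r^2-r+1)}{(r+1)^2}+\frac12\ln\frac{16(r+1)^9}{3^9r^4(r-1)}. \label{RIV}
\end{equation}
Here $r_3\simeq1.1155$ is the only zero in $(1,2)$ of
\begin{equation}
v_0(r)=\ln\frac{r(r-1)}2+\frac{(2r-1)^2(2-r)}{2(r^2-1)}, \label{v0}
\end{equation}
and it gives $g_3\simeq1.7179$. Regime III is given implicitly, by the curve \eqref{cubic} and the conditions \eqref{periods}. In the tails, $\R=-\frac38\ln g+O(1)$ as $g\to0$ and $\R=-\frac12\ln(2-g)+O(1)$ as $g\to2$.

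(C) In both ensembles, $\R''$ is continuous at $g_1$ and $\R'''$ jumps there. If $\R_{II}$ and $\R_{IV}$ are continued analytically into regime III, then
\begin{equation}
\R-\R_{II}\asymp(g-g_2)^3\quad(g\downarrow g_2),\qquad
\R-\R_{IV}\sim-\Gamma\,\frac{(g_3-g)^2}{|\ln(g_3-g)|}\quad(g\uparrow g_3), \label{orders}
\end{equation}
with a constant $\Gamma>0$. The sign $\asymp$ means that the ratio stays between two positive constants. In particular, $\R'''$ is unbounded near $g_3$.

(D) For the COE, the values of $g_1,g_2$ and the one-interval densities of Ref.~\cite{DMTV} are correct. However, regime IV begins only at $g_3\simeq1.7198$, determined by \eqref{v0coe}, instead of $1.6494$. The two-interval density proposed there is not the equilibrium density, which is given by \eqref{quadratic} and \eqref{periods}.

The proof reduces the CUE problem to a gas with pair weight $|\xi_i-\xi_j|(\xi_i+\xi_j)^{1/2}$. This is the interaction of the $O(n)$ matrix model at $n=-1$, whose algebraic structure is well known \cite{On}. The reduction uses Zirnbauer's color-flavor transformation \cite{Zirn}. Singularities like those in \eqref{orders} are known in one-matrix models, at the merging of two cuts \cite{BE} and at the birth of a cut \cite{birth}. We derive them directly for the present gas.

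\medskip
\textit{The Coulomb gas problem} - Put $q_i=(1-\xi_i)/(1+\xi_i)$ and define
\begin{equation}
\mathcal W_\alpha(q)=\prod_{i<j}|q_i-q_j|(1-q_iq_j)^\theta\prod_i(1-q_i)^\alpha .
\end{equation}
For the COE, $q_i=1-T_i$, and the joint density $\mathcal P_q$ is proportional to $\mathcal W_{-1/2}$ \cite{review}. For the CUE we shall show that
\begin{equation}
e^{-cN\ln N}\,\mathcal W_1(q)\le \mathcal P_q(q)/\mathcal A_N\le e^{cN\ln N}\,\mathcal W_{-1/4}(q) \label{sandwich}
\end{equation}
for $N\ge2$ and all $q\in(0,1)^N$. Here $c$ is an absolute constant and $\mathcal A_N$ does not depend on $q$. There are three steps.

The first step separates the $q_i$ from the other degrees of freedom. By the polar decomposition of the CUE \cite{review}, $Z$ is uniformly distributed in the matrix ball $ZZ^\dagger<1$. Write $B(X,Y)=1-XY^\dagger$ and $\iota Z=-Z^T$. By unitarity of $S$, the $\xi_i^2$ are the eigenvalues of
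\begin{equation}
B(\iota Z,\iota Z)\,B(Z,\iota Z)^{-1}B(Z,Z)\,B(\iota Z,Z)^{-1}. \label{cross}
\end{equation}
The ball is a symmetric space of nonpositive curvature, with invariant measure $\det B(Z,Z)^{-2N}dZ$ \cite{Hua}. Its isometries include the maps
\[
\varphi_A(Y)=A+(1-AA^\dagger)^{1/2}Y(1+A^\dagger Y)^{-1}(1-A^\dagger A)^{1/2},
\]
which obey
\begin{equation}
B(\varphi_AX,\varphi_AY)=j(X)B(X,Y)j(Y)^\dagger,\qquad j(X)=(1-AA^\dagger)^{1/2}(1+XA^\dagger)^{-1}. \label{cocycle}
\end{equation}
If $A$ is antisymmetric, $\varphi_A$ commutes with $\iota$, and so it preserves the spectrum of \eqref{cross}.

Let $A$ be the midpoint of the geodesic from $Z$ to $\iota Z$. It is fixed by $\iota$, hence antisymmetric. For $Y=\varphi_A^{-1}(Z)$ the corresponding midpoint is $0$, so $\iota Y=-Y$. Thus $Z=\varphi_A(Y)$ with $A$ antisymmetric and $Y$ symmetric, in a unique way. (This is a case of a standard decomposition of symmetric spaces \cite{FJ}.) A unitary congruence makes $Y$ diagonal and nonnegative. Then \eqref{cross} shows that $Y=\mathrm{diag}(\sqrt{q_i})$.

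To first order in $A$ we have $\varphi_A(Y)=Y+A-YA^\dagger Y$. Its antisymmetric part has entries $A_{ij}+\sqrt{q_iq_j}\,\bar A_{ij}$, so the Jacobian at $A=0$ is $\prod_{i<j}(1-q_iq_j)$. Any other $A_0$ is moved to $0$ by $\varphi_{A_0}^{-1}$. This map acts unitarily on the coordinate $Y$ and preserves the invariant measure $\det(1-AA^\dagger)^{1-N}dA$ of the antisymmetric ball. Therefore
\[
\frac{dZ}{\det B(Z,Z)^{2N}}=\prod_{i<j}(1-q_iq_j)\,\frac{dY}{\det B(Y,Y)^{2N}}\,\frac{dA}{\det B(A,A)^{N-1}} .
\]
The radial part of $dY$ is $\prod_{i<j}|q_i-q_j|\,dq$. Set $n=2N$. Using \eqref{cocycle} and changing the sign of $A$, we get
\begin{equation}
\mathcal P_q\propto\Phi(q)\prod_{i<j}|q_i-q_j|(1-q_iq_j),\qquad
\Phi(q)=\int|\det(1-A^\dagger Y)|^{-2n}\,dm(A), \label{jpdf}
\end{equation}
where $dm\propto\det(1-AA^\dagger)^{n-N+1}dA$ is a probability measure.

The second step applies the color-flavor argument \cite{Zirn} to $\Phi$. In the Bargmann--Fock space of $N$ vectors $z_i=(z_i',z_i'')\in\mathbb C^n\oplus\mathbb C^n$, let $\psi_X=\exp\sum_{ij}X_{ij}\,z_i'\cdot z_j''$. A Gaussian integral gives $\langle\psi_X,\psi_{X'}\rangle=\det(1-X^\dagger X')^{-n}$. For antisymmetric $X,X'$, this is the reproducing kernel of the holomorphic functions in $L^2(m)$ \cite{Hua}. Hence $\psi\mapsto\langle\psi,\psi_A\rangle$ maps the closed span of the $\psi_A$ isometrically into $L^2(m)$. It follows that $\Phi=\|\Pi\psi_Y\|^2$, where $\Pi$ is the projection onto that span.

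The polynomial invariants of $USp(2n)$ are generated by the forms $z_i'\cdot z_j''-z_j'\cdot z_i''$ \cite{Weyl}. So $\Pi$ is the Haar average over this group. Let $\Sigma=\mathrm{diag}(1_n,-1_n)$. For diagonal $Y$ the Gaussian integral factorizes over $i$, and
\[
\Phi=\int_{USp(2n)}\langle\psi_Y,U\psi_Y\rangle\,dU=\int_{USp(2n)}\prod_i\det(1-q_i\Sigma U^{-1}\Sigma U)^{-1/2}\,dU .
\]
The matrix $\Sigma U^{-1}\Sigma U$ belongs to the circular ensemble of type CI. Its eigenvalues $e^{\pm i\phi_k}$ have density proportional to $\prod_{k<l}|\cos\phi_k-\cos\phi_l|\prod_k\sin\phi_k$ on $[0,\pi]^n$ \cite{Duenez}. On the unit disc introduce the positive semidefinite kernel
\[
K(z,z')=-\ln|1-zz'|-\ln|1-z\overline{z'}|=2\sum_{m\ge1}\frac{\mathrm{Re}\,z^m\;\mathrm{Re}\,z'^m}{m}.
\]
With $\zeta_k=e^{i\phi_k}$, we have shown that $\Phi(q)=I(q)/I(0)$, where
\begin{equation}
I(q)=\int e^{H(\zeta)}\prod_{k=1}^n\sin\phi_k\frac{d\phi_k}{\pi},\qquad
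H(\zeta)=\frac12\sum_{i,k}K(q_i,\zeta_k)-\sum_{k<l}K(\zeta_k,\zeta_l).
\end{equation}

The third step estimates $I(q)$ uniformly. Put $s_m=\sum_iq_i^m$ and
\[
\mathcal E=\frac18\sum_{i,j}K(q_i,q_j)=\sum_m\frac{s_m^2}{4m}=-\frac14\sum_{i,j}\ln(1-q_iq_j).
\]
For an upper bound, move each $\zeta_k$ inward to $\tilde\zeta_k=[1-n^{-1}\sin(\phi_k/2)]\zeta_k$. We have $|1-q\zeta_k|\ge\sin(\phi_k/2)$, and $|1-e^{i\phi}|\le u^{-1/2}|1-ue^{i\phi}|$ for $0<u\le1$. These give $H(\zeta)\le H(\tilde\zeta)+O(N)$. Positivity of $K$, applied to the charge $\sum_k\delta_{\tilde\zeta_k}-\frac12\sum_i\delta_{q_i}$, gives
\[
H(\tilde\zeta)\le\mathcal E+\frac12\sum_kK(\tilde\zeta_k,\tilde\zeta_k)\le\mathcal E+\sum_k\ln\frac{n}{\sin(\phi_k/2)} .
\]
The factors $\sin\phi_k$ absorb the singularities, so $\ln I(q)\le\mathcal E+O(N\ln N)$.

For a lower bound, draw the $\phi_k$ independently from $f(\phi)\,d\phi/\pi$, where
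\[
f(\phi)=1+\frac1n\sum_ms_m\cos m\phi=\frac34+\frac1{4N}\sum_i\frac{1-q_i^2}{|1-q_ie^{i\phi}|^2}.
\]
Then $\mathbb E\cos m\phi=s_m/2n$. This gives $\mathbb EH=2\mathcal E-(1-1/n)\mathcal E\ge\mathcal E$ and $n\,\mathbb E\ln(2\sin\phi)=\frac12\sum_i\ln(1-q_i^2)$. Convexity of $f\ln f$ gives $n\,\mathbb E\ln f\le\frac12\sum_i\ln[2/(1-q_i)]$. By Jensen's inequality,
\[
\ln I(q)\ge\mathcal E+\sum_i\ln(1-q_i)-O(N).
\]
At $q=0$ the two bounds show that $\ln I(0)=O(N\ln N)$. Inserting them in \eqref{jpdf} proves \eqref{sandwich}.

We now pass to the continuum, treating both ensembles together. For measures on $[0,1]$, described by either $\xi$ or $q$, define
\begin{equation}
\mathcal S_C[\mu]=\frac12\|\mu\|^2+C\int\xi^2d\mu,\qquad
\|\mu\|^2=\iint k\,d\mu\,d\mu,\qquad k=-\ln|q-q'|-\theta\ln(1-qq').
\end{equation}
The kernel $k$ is nonnegative and lower semicontinuous. Its first term is strictly positive definite on $[0,1]$ \cite{ST}, and its second is positive semidefinite by its power series. Hence $\mathcal S_C$ has a unique minimizer $\mu_C$ among probability measures, and $\mu_C$ is weakly continuous in $C\in\mathbb R$. The concave function $J(C)=\min\mathcal S_C-\min\mathcal S_0$ is therefore differentiable, with $2J'(C)=g(C):=2\int\xi^2d\mu_C$. The next part shows, with no reference to finite $N$, that $\mu_C$ has a density $\rho(\xi)=O([\xi(1-\xi)]^{-1/2})$. It also shows that $g(C)$ decreases strictly from $2$ to $0$.

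For every $\alpha>-1$, the usual argument \cite{BAG} gives
\begin{equation}
\lim_{N\to\infty}N^{-2}\ln\int\mathcal W_\alpha\,e^{-CN\sum\xi_i^2}dq=-\min\mathcal S_C. \label{laplace}
\end{equation}
For the upper bound, replace $k$ by $\min(k,M)$, add the diagonal terms at a cost $NM/2$, and let $M\to\infty$ after $N\to\infty$. For the lower bound, use Jensen's inequality with independent points of law $\mu_C$. The bound on $\rho$ makes their entropy and the mean of $\ln(1-q)$ finite.

The G\"artner--Ellis theorem \cite{DZ} turns a finite, everywhere differentiable limit of this kind into a large deviation principle. Under each normalized weight $\mathcal W_\alpha$, the variable $2\sum\xi_i^2/N$ thus has the rate function
\begin{equation}
\R(g)=\max_C\,[J(C)-Cg/2],\qquad \R'(g(C))=-C/2. \label{legendre}
\end{equation}
The second relation is the shortcut used in Refs.~\cite{CFV}.

To obtain the density itself, write $\mathcal W_\alpha\,dq$ in the variables $\xi_i$. It is a homogeneous function of degree $O(N^2)$, times negative powers of the $1+\xi_i$, times the indicator of the unit cube. The last two factors do not increase along rays. So the density of $g$ is $g^{O(N^2)}$ times a nonincreasing function. Up to factors $\epsilon^{-1}e^{O(\epsilon N^2)}$, its value at $g$ lies between the probabilities of $[g,g+\epsilon]$ and $[g-\epsilon,g]$. Since $\R$ is continuous on $(0,2)$, Eq.~\eqref{ld} holds for each $\mathcal W_\alpha$. By \eqref{sandwich} and \eqref{laplace}, it holds for both ensembles.

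It remains to find $\mu_C$. Its effective potential $v(\xi)=\int k\,d\mu+C\xi^2-\ell$, with a suitable constant $\ell$, satisfies
\begin{equation}
v=0\ \text{ on the support},\qquad v\ge0\ \text{ on }[0,1]. \label{EL}
\end{equation}
These first-order conditions hold everywhere, because the bound on $\rho$ makes $v$ continuous. Call $\sigma$ a \emph{signed solution} if it is a real measure of mass one and finite energy whose potential $v_\sigma$ vanishes on its support. For any $\mu$ of mass one and finite energy,
\begin{equation}
\mathcal S_C[\mu]-\mathcal S_C[\sigma]=\int v_\sigma\,d\mu+\frac12\|\mu-\sigma\|^2. \label{excess}
\end{equation}
So a probability measure satisfying \eqref{EL} is the minimizer. Moreover, for given $C$ there is at most one signed solution with a given support.

\medskip
\textit{Solution of \eqref{EL} and phase transitions} - We first find which supports are possible. Let $W(\xi)=\int d\mu_C(\xi')/(\xi-\xi')$ and
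\[
\omega=V-W,\qquad V(\xi)=2C\xi+\frac{1+\theta}{1+\xi}+\theta W(-\xi).
\]
Off the support, $v'=\omega$. The action is stationary under displacement of the charges along the real and imaginary parts of $\xi'(1-\xi')/(\xi-\xi')$. With $f(\xi)=\xi(1-\xi)V(\xi)$, which is bounded on $(0,1]$, this reads $\xi(1-\xi)W^2+1=2\int f(\xi')\,d\mu_C/(\xi-\xi')$. Consequently, as in the one-matrix model \cite{DKM}, the function
\[
Q:=\xi(1-\xi)\omega^2=fV-1-2\int\frac{f(\xi)-f(\xi')}{\xi-\xi'}\,d\mu_C(\xi')
\]
is analytic for $\mathrm{Re}\,\xi>0$. Having finite energy, $\mu_C$ has no atoms. Stieltjes inversion shows that it has the density $\rho=\pi^{-1}\mathrm{Im}\,\omega(\xi+i0)$, which is positive exactly where $Q<0$.

For $\theta=0$ the function $Q$ is rational. The behavior of $\omega$ at $-1$ and $\infty$ gives
\begin{equation}
\omega^2=4C^2\xi^2+\frac1{(1+\xi)^2}+\frac{c_1}{\xi}+\frac{c_2}{\xi-1}+\frac{c_3}{\xi+1}=\frac{P(\xi)}{\xi(\xi-1)(1+\xi)^2}, \label{quadratic}
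\end{equation}
where $\deg P\le6$ and $1+c_2-c_3=2C(2-g)$.

For $\theta=1/2$, put $x=\xi^2$ and
\begin{equation}
y_1=\frac{W(\xi)-W(-\xi)}{2\xi}-2C,\qquad y_2=\frac1{2\xi}\Big[\frac3{1+\xi}-W(\xi)\Big],\qquad y_3(\xi)=y_2(-\xi). \label{sheets}
\end{equation}
Then $y_2-y_1=\omega/\xi$ and $y_1+y_2+y_3=3/(x-1)-2C$. For $\mathrm{Re}\,\xi>0$ the sum $y_1+y_2$ is analytic, while $(y_1-y_2)^2$ and $y_3$ have at most simple poles, at $\xi=1$. The elementary symmetric functions of the $y_j$ are even in $\xi$, so they are meromorphic in $x\ne0$.

Near the origin these functions are $O(|\mathrm{Im}\,\xi|^{-6})$. Subharmonicity of their logarithms, on discs of radius $|\xi|/2$, improves this to $O(|\xi|^{-6})$. Hence they are rational. As there is no atom at $0$, we have $y_j=o(1/x)$ when $x\uparrow0$, which bounds the orders of the poles there. The $y_j$ are therefore the roots of
\begin{equation}
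y^3+\Big(2C-\frac3{x-1}\Big)y^2+\frac{c_1-4Cx}{x(x-1)}\,y+\frac{2Cx^2+c_2x+c_3}{x^2(x-1)^2}=0. \label{cubic}
\end{equation}
Expansion at infinity gives $c_1=3-C(2-g)$ and $y_2-y_3=O(x^{-3/2})$. The discriminant thus has the form
\begin{equation}
\prod_{i<j}(y_i-y_j)^2=\frac{P(x)}{x^4(x-1)^5},\qquad\deg P\le6. \label{disc}
\end{equation}
The roots of \eqref{cubic} are $O(x^{-2/3})$ at the origin, so $\rho=O(\xi^{-1/3})$ there. The bound on $\rho$ used above now follows in both ensembles.

In both cases $P\not\equiv0$. Each zero of $Q$ in $(0,1]$ gives a zero of $P$ of at least the same order, so the support is a finite union of intervals. If $0$ is outside the support, then $W$ is analytic there and $P(0)=0$.

Suppose now that $C<0$. To the right of the support, $W(\xi)$ and $-W(-\xi)$ both exceed $1/(1+\xi)$, so $v'<0$ there. By \eqref{EL}, the support must reach $1$. Next we count the zeros of $P$.
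\begin{itemize}
\item At least two lie outside $[0,1]$. For $\theta=0$, $\omega$ changes sign on $(-\infty,-1)$. For $\theta=1/2$, $y_1-y_3$ goes from $-\infty$ to $-2C>0$ on $(1,\infty)$. Either way $P$ has a multiple zero.
\item A gap $(a,b)$ between two intervals needs four. Two are its endpoints. Since $v(a)=v(b)$, $\omega$ also vanishes inside the gap, which gives a double zero.
\item A gap $[0,b)$ also needs four. Two are $0$ and $b$. Since $v(0)\ge0=v(b)$ and $v'(0)=1+\theta+(1-\theta)\int d\mu_C/\xi>0$, the potential has an interior maximum, which gives a double zero.
\end{itemize}
There is thus at most one gap. For $C<0$ the support is $[0,1]$, $[0,a]\cup[b,1]$ or $[b,1]$.

We construct the one-interval solutions for the CUE as follows. Let $x(w)$ be a real rational map of degree three. Suppose its inverse branches are $w_1(x)$, $w_2(\xi)$ and $w_3(\xi)=w_2(-\xi)$, where $w_2$ is single-valued off an interval $E\subset[0,1]$ and $w_1$ is single-valued off $\{\xi^2:\xi\in E\}$. Suppose that $w_1$ and $w_2$ are exchanged across this cut. Let $dF=y\,dx$ be a real rational differential in $w$ whose only poles are described by
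\begin{equation}
y_1=-2C+x^{-1}+O(x^{-2}),\quad y_{2,3}\sim x^{-1}\quad(x\to\infty);\qquad y_3\sim\frac3{x-1}\quad(x\to1). \label{poles}
\end{equation}
Then $W:=3/(1+\xi)-2\xi y_2$ is analytic off $E$, behaves as $1/\xi$ at infinity, and grows at most as an inverse square root at the endpoints. So it is the Cauchy transform of a real density of mass one. The rational differential $(y_1+y_2+y_3)dx$ is fixed by its poles, which recovers all of \eqref{sheets}. The exchange of branches gives $\mathrm{Re}\,\omega=0$ on $E$. We thus have a signed solution, with
\begin{equation}
2v=\mathrm{Re}\,[F(w_2)-F(w_1)],\qquad F(w_1)=-2Cx+\ln x+\mathrm{const}-\frac{g}{2x}+O(x^{-2}). \label{read}
\end{equation}

For regimes I and II, take $3<p\le4$, $a^2=p(p-3)^2/4$ and $\tau=8a^2C/9$, and put
\[
x=\frac{4a^2}{w(w-3)^2},\qquad F=\ln x+3\ln(w-p)-\frac\tau w .
\]
The critical values of $x$ are $0,a^2,\infty$. The branch $w_1$ vanishes at $x=\infty$, and $w_3>3$ for $x>0$. The requirements above hold with $E=[0,a]$. We find $g=\frac89a^2(3/p-\tau/3)$ and
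\[
xy=-\frac{A_1}{w-1}-\frac{A_2}{w-p}-\frac\tau w,\qquad A_1=\frac2{p-1}-\frac{2\tau}3,\qquad A_2=\frac{p(p-3)}{p-1}.
\]
The density is therefore
\begin{equation}
\frac{d\mu}{dx}=\frac{|\mathrm{Im}\,w_1|}{\pi x}\Big(\frac{A_1}{|w_1-1|^2}+\frac{A_2}{|w_1-p|^2}+\frac{\tau}{|w_1|^2}\Big). \label{dens}
\end{equation}

Regime I corresponds to $A_1=0$, that is, to $C=27/[2p(p-1)(p-3)^2]$. This covers $C\ge C_1=9/8$. The density \eqref{dens} is then positive. For $x>a^2$ we have $0<w_1<1<w_2<3$, and $xy$ increases on $0<w<3$. Hence $v'>0$ beyond the support, and \eqref{EL} holds.

Regime II corresponds to $p=4$. On the cut write $x=4u^3/(1+3u)$ with $0<u<1$, so that $|w_1|=1/u$ and $2\,\mathrm{Re}\,w_1=3-1/u$. Then
\begin{equation}
d\mu=\frac{3\sqrt3}{\pi}\,\frac{1+\frac{4C}{27}(1+5u-12u^3)}{(1+2u)\sqrt{(1-u)(1+3u)}}\,du,\qquad g=\frac23-\frac{64}{243}C. \label{densII}
\end{equation}
On $[0,1]$ the cubic $1+5u-12u^3$ has minimum $-6$, and it has a nondegenerate maximum $1+5\sqrt5/9$ at $u=\sqrt5/6$. So \eqref{densII} is nonnegative exactly for $C_2\le C\le C_1$, where $C_2=-243/(36+20\sqrt5)$. This gives $g_1$ and $g_2$. Integrating \eqref{legendre} from $C=0$ gives \eqref{RII} and then \eqref{RI}.

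For regime IV, take $1<r<2$ and $\beta=r/(2r-1)$, and put
\[
x=\frac{w^2(w+r-2)}{(2r-1)(w-\beta)}=1+\frac{(w-1)^2(w+r)}{(2r-1)(w-\beta)},\qquad
F=3\ln(w+r)-\ln(w-\beta)+\frac{\kappa}{w-\beta}.
\]
The critical points of $x$ are $0,\infty,1$ and $w_0=\beta(2-r)$. Their images are $0,\infty,1$ and $b^2=r(2-r)^3/(2r-1)^3$, and every $b\in(0,1)$ occurs. Here $w_1(\infty)=\beta$, $w_3<0$ for $x>0$, and $E=[b,1]$. Conditions \eqref{poles} hold for $\kappa=-4Cr^2(r-1)^2/(2r-1)^4$.

The density of a minimizer is bounded near $b$. This requires $F'(w_0)=0$, that is, $\kappa=2r(r-1)/(r+1)$. It follows that
\begin{equation}
C=-\frac{(2r-1)^4}{2r(r^2-1)},\qquad y=\frac{(2r-1)w-r(4r^2-r+1)/(r+1)}{w(w-1)(w+r)}. \label{solIV}
\end{equation}
The expansion in \eqref{read} gives the value of $g$ in \eqref{RIV}. As $\xi\downarrow0$ we have $w_2\downarrow0$ and $w_1\to2-r$. So \eqref{solIV} gives $v'(0)>0$, and \eqref{read} gives $v(0)=v_0(r)$, the function in \eqref{v0}. With $D(r)=1+6r-3r^2-2r^3$,
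\[
\frac{dC}{dr}=\frac{(2r-1)^3D}{2r^2(r^2-1)^2},\qquad\frac{dv_0}{dr}=-\frac{(2r-1)(2-r)D}{2r(r^2-1)^2}.
\]
On $(1,2)$, $D$ decreases through a single zero $r_*$. Also $v_0(1^+)=+\infty$ and $v_0(2)=0$. Hence $v_0$ has a single zero $r_3$ in $(1,2)$, with $r_3<r_*$, and $v(0)\ge0$ exactly when $r\le r_3$. On this range $C$ increases from $-\infty$ to a value $C_3<0$.

For the COE, the signed solutions on $[0,a]$ and $[0,1]$ are Eqs.~(13) and (14) of Ref.~\cite{DMTV}. They correspond to
\[
\omega=\sqrt{\frac{\xi-a}{\xi}}\Big[\frac{(1+a)^{-1/2}}{1+\xi}+C(2\xi+a)\Big],\qquad
\omega=\frac{1}{\sqrt{\xi(\xi-1)}}\Big[\frac C4(8\xi^2-4\xi-1)-\frac{\sqrt2}{1+\xi}\Big],
\]
with $C=4/(3a^2\sqrt{1+a})$ in the first case. Each has residue $1$ at $\xi=-1$ and equals $2C\xi+O(\xi^{-2})$ at infinity, as required. The first has a positive density and $v'>0$ beyond $a$. The second has a nonnegative density exactly on an interval $C_2\le C\le C_1$, fixed by the extrema of $(1+\xi)(1+4\xi-8\xi^2)$ on $[0,1]$. The maximum is again interior and nondegenerate. With $g=2-\sqrt2-9C/32$, these extrema give the values of $g_1,g_2$ in Ref.~\cite{DMTV}.

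The COE solution on $[b,1]$ that is bounded at $b$ is Eq.~(16) of Ref.~\cite{DMTV}. In terms of $s=\sqrt{2b/(1+b)}$, it has
\[
\omega=\sqrt{\frac{\xi-b}{\xi-1}}\Big[\frac{\sqrt{2-s^2}}{1+\xi}+C(2\xi+b-1)\Big],\qquad C=-\frac{(2-s^2)^{5/2}}{1-s^4}.
\]
Clearly $v'(0)>0$. Integrating $\omega$ over the gap, and expanding it at infinity, we obtain
\begin{equation}
v(0)=\frac{s(2-s^2)}{1-s^4}-\ln\frac{1+s}{1-s},\qquad g=2-\frac{\sqrt{2-s^2}\,(1-b)(15b^2+18b-1)}{8(1+3b)}. \label{v0coe}
\end{equation}
Both $dv(0)/ds$ and $-dC/ds$ have the sign of $s^4+8s^2-5$. So $v(0)$ starts at $0$, falls to a negative minimum at $s^2=\sqrt{21}-4$, and then rises to $+\infty$. It is nonnegative exactly for $s\ge s_3\simeq0.8861$, where $C$ covers a half-line $(-\infty,C_3]$. The zero $s_3$ gives $g_3\simeq1.7198$. The value $1.6494$ of Ref.~\cite{DMTV} corresponds to the minimum of $v(0)$, where \eqref{EL} fails.

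In both ensembles, the condition $v(0)\ge0$ is also sufficient. For the signed solutions on $[b,1]$ just found, $Q$ is analytic in $\mathrm{Re}\,\xi>0$ and vanishes at $b$, and $v'(0)>0$. So the count of zeros applies, and it exhausts the zeros of $P$. Hence $\omega$ has a single zero in $(0,b)$, which gives $v>0$ there. The zero of $Q$ at $b$ is simple, so $\omega\sim-c\sqrt{b-\xi}$ with $c>0$, and the density is positive just above $b$. It stays positive, since $Q$ has no zero in $(b,1]$. This establishes regime IV for $C\le C_3$. Uniqueness of the minimizer implies $C_3<C_2$.

To evaluate $\R_{IV}$ for the CUE, note that $\R=\frac12\|\mu_C\|^2-\frac12\|\mu_0\|^2$. Comparing $v(1)=0$ with $\int v\,d\mu_C=0$ gives
\[
\|\mu_C\|^2=h(-1)-h(1)+C(1-g/2),\qquad h(\xi)=\int\ln|\xi-\xi'|\,d\mu_C(\xi').
\]
By \eqref{sheets}, $h=3\ln|1+\xi|-\mathrm{Re}\,F(w_2(\xi))+\mathrm{const}$. At $C=0$ the points $\xi=1,-1$ correspond to $w=1,4$, and $h(-1)-h(1)=3\ln(27/16)$. In regime IV they correspond to $w=1,-r$, and
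\[
h(-1)-h(1)=\ln\frac{(r+1)^9}{256\,r^4(r-1)}+\frac{(2r-1)^2}{r}.
\]
These values give \eqref{RIV}. The tails in (B) are the limits $p\downarrow3$ and $r\downarrow1$.

For $C_3<C<C_2$ neither $[0,1]$ nor $[b,1]$ is a possible support. The support is therefore $[0,a]\cup[b,1]$, which is regime III. All six zeros of $P$ are accounted for: two simple zeros at the edges, a double zero in the gap, and a double zero outside $[0,1]$. In particular, $\rho$ vanishes as a square root at both $a$ and $b$. The density in Eq.~(15) of Ref.~\cite{DMTV} vanishes as $(\xi-b)^{3/2}$, so it is not the minimizer. Its two fluids have different chemical potentials. This completes (D).

In regime III we have $\deg P=6$ and $P(0)P(1)\ne0$. The curve \eqref{quadratic} is branched at $0,a,b,1$. The curve \eqref{cubic} is simply branched over $a^2,b^2,1,\infty$ and totally branched over $0$. Both have genus one. Let $\gamma_1,\gamma_2$ be small circles around the two double zeros, each lifted to one of the two branches that cross there. Let $\gamma_3$ encircle the closed gap, following $y_1$ or $\omega$ by continuation. It is a nontrivial cycle of the torus. The branches are analytic at the crossings, and $v(a)=v(b)$, so
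\begin{equation}
\oint_{\gamma_j}y\,dx=0\quad(\text{CUE}),\qquad\oint_{\gamma_j}\omega\,d\xi=0\quad(\text{COE}),\qquad j=1,2,3. \label{periods}
\end{equation}
These are three equations for $c_1,c_2,c_3$. The relevant solution is the unique one that comes from a probability density obeying \eqref{EL}. It determines $g(C)$, and then $\R$ through \eqref{legendre}.

No further transition occurs inside regime III. To see this, fix the contours. The periods are then analytic in $(C,c_1,c_2,c_3)$, and we claim that their Jacobian in the $c_j$ is invertible. For the CUE, a variation of the $c_j$ changes the roots by
\[
\delta y_i=-\frac{x(x-1)y_i\,\delta c_1+x\,\delta c_2+\delta c_3}{x^2(x-1)^2\prod_{j\ne i}(y_i-y_j)} .
\]
This is $O(x^{-2/3})$ at $0$. At $a^2,b^2,1$ it grows at most as an inverse square root on sheets $1,2$, and it is bounded on sheet $3$. At infinity it is $O(x^{-2})$ on sheet $1$ and $O(x^{-3/2})$ on the others. So $\delta y\,dx$ is holomorphic on the torus, apart from possible simple poles with opposite residues over each double zero. By \eqref{quadratic}, the same is true of $\delta\omega\,d\xi$.

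If the variation annihilates the three periods, the residues vanish. The differential is then holomorphic, with zero period on a nontrivial cycle of a torus. It vanishes identically, which forces $\delta c_j=0$ and proves the claim. The $c_j$ are continuous in $C$, so the implicit function theorem makes them, and $g(C)$, analytic.

We also need $g'(C)<0$. Choose a bounded density $\eta$ of mass zero, supported where $\rho$ is bounded below, with $\int\xi^2d\eta=1$. For small $\epsilon$, the trial measure $\mu_C-\epsilon\eta/\|\eta\|^2$ gives
\[
J(C+\epsilon)\le J(C)+\epsilon J'(C)-\frac{\epsilon^2}{2\|\eta\|^2}.
\]
Hence $J''<0$ inside every regime, and also at the endpoints of regimes I, II and IV. By \eqref{legendre}, $\R$ is strictly convex, continuously differentiable, and analytic inside each regime.

We finally examine the three transitions. The formulas of regime I give $\R_I''=\R_{II}''/a^4$ in both ensembles. At $g_1$ we have $a=1$ and $0<da/dg<\infty$. So $\R''$ is continuous there and $\R'''$ jumps.

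At the other two points we use \eqref{excess} and the following inequality. For $\eta$ of mass zero, Fourier transformation in $q$ gives $\|\eta\|^2\ge\int_0^\infty|\hat\eta(u)|^2du/u$. For a smooth, compactly supported real function $\phi(q)$, it follows that
\begin{equation}
\Big|\int\phi\,d\eta\Big|^2\le c\,\|\eta\|^2\int_0^\infty u\,|\hat\phi(u)|^2du. \label{sobolev}
\end{equation}
The last integral is unchanged when $\phi$ is dilated.

Let $C=C_2-\epsilon$, and let $\sigma$ be the signed solution on $[0,1]$. By \eqref{excess}, $J-J_{II}=\frac12\min_\mu\|\mu-\sigma\|^2$. At $\epsilon=0$ the density of $\sigma$ has one double zero; let $z$ be the displacement from it in the variable $q$. Near $z=0$ the density is $\alpha_1z^2-\alpha_2\epsilon+O(|z|^3+\epsilon|z|)$, with $\alpha_1,\alpha_2>0$. Elsewhere it is positive.

Add to $\sigma$ the density $2\alpha_2\epsilon-\alpha_1z^2$ on the interval $\alpha_1z^2\le6\alpha_2\epsilon$. This correction has mass zero and energy $O(\epsilon^3)$, and for small $\epsilon$ it makes $\sigma$ nonnegative. Conversely, let $\phi\ge0$ be a bump of height one and width of order $\sqrt\epsilon$, placed where the density of $\sigma$ is below $-\alpha_2\epsilon/2$. Then $\int\phi\,d(\mu-\sigma)\ge c\,\epsilon^{3/2}$ for every probability measure $\mu$. By \eqref{sobolev},
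\begin{equation}
J-J_{II}\asymp\epsilon^3. \label{J2}
\end{equation}

Now let $C$ be slightly above $C_3$, and let $\sigma$ be the continued solution of regime IV. Put $\delta=-v_\sigma(0)$, which grows linearly with $C-C_3$. The nondegeneracy established at $C_3$ shows that $\sigma$ is still positive. It also shows that $v_\sigma\ge-\delta$ everywhere, that $v_\sigma=-\delta+O(\xi)$ near $0$, and that $v_\sigma\ge0$ outside $[0,M\delta]$ for a fixed $M$.

Set $\Lambda=(1+\theta)\ln(1/\delta)$, and let $\lambda$ be the uniform probability measure on $0\le\xi\le\delta/\Lambda$. Then $\|\lambda\|^2\sim\|\lambda-\sigma\|^2\sim\Lambda$. The trial measure $\sigma+(\delta/\Lambda)(\lambda-\sigma)$ in \eqref{excess} gives $J-J_{IV}\le-(1-o(1))\,\delta^2/2\Lambda$.

For the opposite bound, let $\eta=\mu_C-\sigma$ and $\nu=\mu_C([0,M\delta])$. The potential $\phi=\int k\,d\lambda$ is nonnegative, and it is at least $\Lambda-O(1)$ on $[0,M\delta]$. Fix a smooth cutoff $0\le\chi\le1$ that vanishes near $\xi=0$ and equals $1$ on the support of $\sigma$. The derivatives of $\chi\phi$ are bounded uniformly in $\delta$. The Cauchy--Schwarz inequality and \eqref{sobolev} give
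\[
\nu\,[\Lambda-O(1)]\le\int(1-\chi)\phi\,d\eta\le[\,\|\lambda\|+O(1)\,]\,\|\eta\| .
\]
So \eqref{excess} is at least $-\nu\delta+\frac12(1-o(1))\Lambda\nu^2$. Minimizing over $\nu$ matches the upper bound, and
\begin{equation}
J-J_{IV}\sim-\frac{\delta^2}{2(1+\theta)\ln(1/\delta)}. \label{J3}
\end{equation}

It remains to transfer \eqref{J2} and \eqref{J3} to $\R$. Let $J_*$ be the analytic branch at $C_j$, for $j=2,3$. Let $\R_*$ be its local Legendre transform, and put $\Delta=J-J_*$. If $C(g)$ and $C_*(g)$ are the maximizers in \eqref{legendre} for $J$ and $J_*$, then
\[
\Delta(C_*(g))\le\R(g)-\R_*(g)\le\Delta(C(g)).
\]
Since $\Delta=o((C-C_j)^2)$ and $J$ is concave, $J'(C)-J'(C_j)\sim J_*''(C_j)(C-C_j)$. Hence $C(g)-C_j$ and $C_*(g)-C_j$ are asymptotic to the same nonzero multiple of $g-g_j$. This proves \eqref{orders}, with
\[
\Gamma=\frac{1}{2(1+\theta)}\Big(\frac{dv(0)}{dg}\Big)^2,
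\]
where the derivative is taken along regime IV at $g_3$. All three points are therefore singular, and (A)--(C) are proved.

\medskip
\textit{Summary} - For equal ideal leads, breaking TR symmetry changes the large-$N$ Coulomb gas of the Andreev problem by a single pair factor, $(1-q_iq_j)^{1/2}$. The sequence of four phases survives. The Gaussian window moves from about $[0.321,1.411]$ to about $[0.370,1.460]$, and its curvature agrees with the known variance $128/243$. The exponent of the left tail rises from $N^2/4$ to $3N^2/8$, while that of the right tail is unchanged. In both ensembles the last transition occurs when the effective potential at $\xi=0$ reaches the chemical potential of the main fluid, and this produces the logarithm in \eqref{orders}. Unequal leads and tunnel barriers are not treated here.

\end{document}
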